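# A Short Proof of the Generalization Bound for GANs with Disconnected Support

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the main theorem of *Understanding GANs via Generalization Analysis for Disconnected Support*. The original proof imports approximation theorems built on multiplication networks, and several results on empirical processes. We replace the approximation theorems by one induction. On a cube of side $1/N$, the nonconstant monomials of a rescaled Taylor polynomial have coefficients $O(1/N)$, and these monomials are themselves smooth. Each round of a single construction therefore gains a factor $1/N$, starting from the zero network. Beyond calculus, the only outside result used is Hoeffding's inequality. The resulting bound is stronger than the original: its two complexity terms disappear, and the approximation exponent rises from $\beta/D$ to $(\beta+1)/D$.

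## 1 Introduction

*Generative adversarial networks* (GANs) (Goodfellow et al., 2014) estimate a distribution by fitting a neural network that transforms noise into samples. Clustered data are a natural test for them, because a continuous network must then imitate a map with jumps.

The paper *Understanding GANs via Generalization Analysis for Disconnected Support*, cited below as [UG], bounds the error of GANs for such data. Its Theorem 1 gives the same rate for a support with several components as for a global support. Much of the work behind that theorem lies in the results it quotes. These build a squaring network, then a multiplication network, then polynomials, and finally smooth functions and indicators (Yarotsky, 2017; Petersen & Voigtlaender, 2018).

This paper proves the theorem without that chain. The generators are still of the same kind, with fixed depth and polynomially bounded weights. There are three contributions.

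1. We obtain the approximation rate for smooth functions by an induction that never multiplies two real variables.
2. We bound the statistical error by Hoeffding's inequality and counting. Symmetrization, Rademacher averages and Talagrand's inequality are not needed.
3. We cover a case that the hypotheses of [UG] allow but its proof does not treat: different components may be parametrized by overlapping sets of noise values.

The supplementary part contains the complete proofs.

## 2 Preliminaries

### 2.1 Notation

Write $I=[0,1]$, $[M]=\{1,\dots,M\}$ and $y_+=\max\{y,0\}$. The map $\operatorname{clip}(y)=(1-(1-y)_+)_+$ projects $\mathbb R$ onto $I$. Both maps act on vectors coordinatewise. We write $|\cdot|$ for the Euclidean norm, $\lambda$ for Lebesgue measure on $I^D$, and $Pf$ for $\int f\,dP$. The least size of a $\delta$-net of $\mathcal H$ in the supremum norm, with centers in $\mathcal H$, is $\mathcal N(\delta,\mathcal H)$. Finally,
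$$W_1(P,P')=\sup\{|P\varphi-P'\varphi| : \varphi \text{ is 1-Lipschitz on } I^D\}.$$

### 2.2 Framework of GANs

Let $P_n$ be the empirical measure of $n$ independent observations from $P^*$ on $I^D$. Let $Z_1,\dots,Z_m$ be independent and uniform on $I^D$. For $g:I^D\to I^D$, let $P_g$ be the law of $g(Z_1)$, and let $P_{g,m}$ be the empirical measure of the points $g(Z_i)$. Given discriminators $\mathcal F$ and generators $\mathcal G$, put
$$d_{\mathcal F}(P,P')=\sup_{f\in\mathcal F}(Pf-P'f),\qquad \hat g\in\operatorname*{argmin}_{g\in\mathcal G}d_{\mathcal F}(P_n,P_{g,m}). \tag{1}$$

### 2.3 Networks for Generators and Discriminators

The class $\Xi(S,B,L)$ consists of compositions of at most $L$ layers $x\mapsto(Ax+b)_+$, with at most $S$ nonzero parameters in total, each of modulus at most $B$.

As in [UG], $\mathcal F=\Xi(S_f,B_f,L_f)\cap\widetilde{\mathcal F}$ for a given class $\widetilde{\mathcal F}$, and every $f\in\mathcal F$ is $L_1$-Lipschitz and bounded by $B_F$ on $I^D$. The class $\mathcal G$ consists of the members of $\Xi(S_g,B_g,L_g)$ that map $I^D$ into itself.

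## 3 Disconnected Support Property

Call $f:E\to\mathbb R$, with $E\subset I^D$, *$s$-smooth* if there is a constant $\Gamma$ with the following property. For each $y\in E$, some polynomial $p_y$ of degree at most $s$, with coefficients bounded by $\Gamma$, satisfies
$$|f(x)-p_y(x)|\le\Gamma|x-y|^s\qquad(x\in E). \tag{2}$$
A vector-valued map is $s$-smooth if its coordinates are. By Taylor's theorem, (2) holds for the restriction to $E$ of any function of Hölder order at least $s$ on $I^D$. It therefore covers the smooth maps of [UG], which are extended to the cube there.

Fix $\beta\ge1$. The family $\mathcal S_{2\beta,J}$ consists of the sets cut out of $I^D$ by $J$ inequalities $\phi\ge0$, each of the form
$$\phi(x)=\pm x_d+h(x_1,\dots,x_{d-1},x_{d+1},\dots,x_D), \tag{3}$$
where $d\in[D]$ and $h$ has Hölder order $2\beta$ on $I^{D-1}$.

**Definition 1.** (Disconnected Supports and Local Smoothness, after [UG])
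The measure $P^*$ has *$M$ disconnected supports* and is *locally $\beta$-smooth* if two conditions hold.

- Its support is a disjoint union of sets $S_1,\dots,S_M\in\mathcal S_{2\beta,J}$.
- There are $\widetilde S_j\in\mathcal S_{2\beta,J}$ and $(\beta+1)$-smooth bijections $\gamma_j:\widetilde S_j\to S_j$ with $P^*(E)=\lambda(\gamma_j^{-1}E)$ for all Borel $E\subset S_j$.

As in the proof in [UG], the smooth case with *global support* is the case $M=1$, $S_1=I^D$.

The definition gives
$$P^*\varphi=\sum_{j\in[M]}\int_{\widetilde S_j}\varphi\circ\gamma_j\,d\lambda,\qquad \sum_{j\in[M]}\lambda(\widetilde S_j)=1. \tag{4}$$

Below, $C$, $C_0$ and the constants in $O(\cdot)$ depend only on $D,\beta,M,J,L_1,B_F$ and the smoothness constants of the $\gamma_j$ and the $h$. The value of $C$ may change from line to line.

## 4 Generalization by GANs

We first state the approximation result.

**Lemma 1.** *(Approximation by Generators)*
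*Let $P^*$ satisfy Definition 1 with $M\ge1$. There is an integer $C_0\ge1$ such that, whenever*
$$S_g\ge1,\qquad L_g\ge C_0,\qquad B_g\ge(2S_g)^{C_0}, \tag{5}$$
*some $\dot g\in\mathcal G$ satisfies $W_1(P^*,P_{\dot g})\le CS_g^{-(\beta+1)/D}$.*

**Theorem 1.** *(Generalization of GANs)*
*Let $P^*$ satisfy Definition 1 with $M\ge1$, and let $\mathcal G$ satisfy (5). For all $n,m\ge1$ and $t>0$, with probability at least $1-4e^{-t}$,*
$$d_{\mathcal F}(P^*,P_{\hat g})\le c_1\frac{\sqrt{S_g}+\sqrt{S_f+t}}{\sqrt m}+c_2S_g^{-(\beta+1)/D}+c_3\sqrt{\frac{S_f+t}{n}}, \tag{6}$$
*where $c_2=C$, $c_3=C\sqrt{L_f\log(B_f+2)}$ and $c_1=c_3+C\sqrt{L_g\log B_g}$.*

Theorem 1 of [UG] asserts, for a suitable $\mathcal G$ and with high probability, that
$$d_{\mathcal F}(P^*,P_{\hat g})\le\Upsilon_m(\widetilde{\mathcal F})+c_1\frac{\sqrt{S_g}+\sqrt{S_f}}{\sqrt m}+c_2MDS_g^{-\beta/D}+\Upsilon_n(\widetilde{\mathcal F})+c_3\sqrt{\frac{S_f}{n}}. \tag{7}$$
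There $c_1=c_1(L_f,B_f,L_g,B_g)$ and $c_3=c_3(L_f,B_f)$, and the $\Upsilon$ terms are nonnegative entropy integrals.

To deduce (7), take $t=\tau S_f$ in (6), for any fixed $\tau>0$. This multiplies $c_1$ and $c_3$ by at most $\sqrt{1+\tau}$, and the probability is at least $1-4e^{-\tau S_f}$. The assertion of [UG] for global support is the case $M=1$.

**Proof Outline**: Divide $I^D$ into cubes of side $1/N$. On the cube with corner $v$, an $s$-smooth function has the form
$$f(v+u/N)=c_0+\sum_{\alpha\ne0}c_\alpha u^\alpha+O(N^{-s}),\qquad c_\alpha=O(1/N).$$
Suppose that networks compute the monomials $u^\alpha$ with error $\delta$. With $O(N^D)$ further parameters, we then compute $f$ with error $O(\delta/N+N^{-s})$. This applies in particular when $f$ is a monomial. Starting from the zero network, $\lceil s\rceil$ rounds reach the error $O(N^{-s})$. Applying this to the maps $\gamma_j$ and the boundary functions (3) leads to Lemma 1.

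For the statistical terms, we bound the deviation of one empirical measure over $\mathcal F$. A union bound over a finite net of generators finishes the proof. □

**Corollary 1.** *(Convergence Rate of GANs)*
*Fix $L_f$ and $B_f$. Take $S_g=\lceil m^{D/(2\beta+2+D)}\rceil$, $L_g=C_0$ and $B_g=(2S_g)^{C_0}$. With probability at least $1-4e^{-t}$,*
$$d_{\mathcal F}(P^*,P_{\hat g})\le 2c_3\sqrt{\frac{S_f+t}{\min\{n,m\}}}+C\,m^{-(\beta+1)/(2\beta+2+D)}\sqrt{\log(2m)}.$$

This is (6) with the stated values inserted. The last term is of smaller order than the term $m^{-\beta/(2\beta+D)}$ in [UG].

**Remark 1.** (Dependence of the Constants)
The constant $c_1$ depends on $B_g$, as (7) permits, and $B_g$ grows with $S_g$. Even this dependence can be removed from (7). Use generators with $S'=\lceil S_g^{\beta/(\beta+1)}\rceil\le S_g$ parameters, depth $C_0$ and weight bound $(2S')^{C_0}$. Then $S'\log(2S')\le CS_g$ and $(S')^{-(\beta+1)/D}\le S_g^{-\beta/D}$, so (6) gives (7) with constants independent of $S_g$.

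Our $c_2$ depends on $M$. So does the constant produced in [UG], whose proof gives each of the $M$ components a number of parameters comparable to the total.

## 5 Discussion

The table shows what replaces each result imported by the original proof.

| Task | Proof in [UG] | This proof |
|---|---|---|
| Smooth maps on $\widetilde S_j$ | Stein's extension theorem and the Petersen–Voigtlaender theorem for smooth functions | One induction (Lemma 3) |
| Boundaries | Their theorem for horizon functions | Lemma 3 and a clip |
| Joining components | Approximate multiplication networks | An exact gate made of two ReLUs |
| Deviations | Symmetrization, Talagrand's inequality, concentration of Rademacher averages, the entropy integral | Hoeffding's inequality summed over scales (Lemma 5) |
| Covering numbers | A quoted bound, applied to $\mathcal F\circ\mathcal G$ | Direct counting (Lemma 4) |

The better exponent comes from measuring error in $W_1$. A set of noise values of measure $\epsilon$ then costs $O(\epsilon)$, whereas it costs $O(\sqrt\epsilon)$ in the $L^2$ estimate of [UG]. The $\Upsilon$ terms can be dropped because the Lipschitz condition removes the factor $\log S_f$ from the entropy of $\mathcal F$.

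### 5.1 Related Works

The rate in Lemma 3 is known. At fixed depth it is due to Petersen & Voigtlaender (2018), following Yarotsky (2017) and the sawtooth construction of Telgarsky (2015). We borrow from Petersen and Voigtlaender the cutoff by boxes and the sharing of monomials among cubes. Our induction replaces their multiplication and polynomial networks. Later constructions reach sharper rates by bit extraction, but the recent one of Nagler (2026) still contains modules for monomials and products.

The closest idea to our induction that we know is in Huybrechs (2025). He approximates particular functions, including monomials, by recursively folding the domain, with depth that grows with the accuracy. Here one step serves both the monomials and the general smooth function, and the number of steps is fixed.

The treatment of overlapping sets is rejection sampling (von Neumann, 1951). Drawing extra noise from the fine digits of the input appears in Bailey & Telgarsky (2018). Dividing the noise among several local generators appears in Dahal et al. (2023).

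The error decomposition is the usual one; see [UG], Liang (2021) and Huang et al. (2022). Huang et al. avoid smooth approximation by generators, since their generator reproduces the sample. This ties its size to $n$, so it does not give (7) for every $S_g$. The two counts in Lemma 4 are standard (Schmidt-Hieber, 2020; Kolmogorov & Tikhomirov, 1961), and Lemma 5 is chaining (Dudley, 1967). We include their proofs.

## 6 Conclusion

The generalization bound of [UG] follows from Taylor expansion, gates, counting and Hoeffding's inequality. The main saving is that the local Taylor construction supplies its own monomials, so no separate theory of network multiplication is required.

# Supplementary Materials

## A Small Networks and Cheap Maps

Let $N\ge2$ be an integer, and put
$$s=\beta+1,\qquad q=\lceil s\rceil,\qquad \epsilon=N^{-s}.$$
The maps below depend on $N$, and the implied constants do not. Discarding a null set, we take the noise in $\Omega=[0,1)^D$ and intersect each $\widetilde S_j$ with $\Omega$. Boxes are axis-parallel and half-open.

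A *small network* is a composition of $O(1)$ steps between spaces of dimension $O(N^D)$. Each step either applies $y\mapsto y_+$ to some of the coordinates, or is affine with $O(N^D)$ nonzero coefficients of modulus at most $N^{O(1)}$. Its values on $\Omega$ are bounded by $N^{O(1)}$.

A small network with nonnegative outputs belongs to $\Xi(O(N^D),N^{O(1)},O(1))$. To see this, store each intermediate value $y$ as the pair $(y_+,(-y)_+)$. Each step then becomes one layer.

A measurable map on $\Omega$ is *cheap* if it equals a small network outside a set of measure $O(\epsilon)$. A cheap map may be discontinuous.

**Lemma 2.** *(Rules for Cheap Maps)*

*(a) A tuple of $O(1)$ cheap maps is cheap. So is a small network applied to a cheap map.*

*(b) If $F$ and $U:\Omega\to\Omega$ are cheap and $\lambda(U^{-1}E)\le C\lambda(E)$ for all Borel $E$, then $F\circ U$ is cheap.*

*(c) The vector of indicators of $O(N^D)$ boxes in $\Omega$ is cheap.*

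*(d) If the tuple $(y_\ell,\mathbf 1_{E_\ell})_{\ell}$, with $O(N^D)$ entries, is cheap, then $\sum_\ell y_\ell\mathbf 1_{E_\ell}$ is cheap.*

*Proof.* For (a) and (b), run the networks side by side or compose them. In (b), the exceptional set is that of $U$ together with the preimage of that of $F$.

For (c), approximate the indicator of $\prod_d[l_d,r_d)$ by
$$\Big(1-\Lambda\sum_d\big((l_d-z_d)_++(z_d-r_d)_+\big)\Big)_+ .$$
The two agree outside a set of measure $O(1/\Lambda)$. Take $\Lambda=N^D/\epsilon$.

For (d), the coordinates of the $y_\ell$ are bounded by some $\Lambda=N^{O(1)}$ off the exceptional set. For $|y|\le\Lambda$ and $b\in\{0,1\}$,
$$yb=\big(y-\Lambda(1-b)\big)_+-\big(-y-\Lambda(1-b)\big)_+ .$$
Apply this to every term and add. □

We use these rules a number of times that does not depend on $N$.

Let $Q$ range over the $N^D$ grid cubes of side $1/N$, and let $v_Q$ be the lower corner of $Q$. The map
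$$T(z)=Nz\bmod1=\sum_QN(z-v_Q)\mathbf 1_Q(z)$$
is cheap by (a), (c) and (d). It preserves $\lambda$, so $F\circ T$ is cheap whenever $F$ is.

## B Proofs

### B.1 Proof of Lemma 1

The next lemma is the main step.

**Lemma 3.** *(Smooth Functions)*
*If $f$ is $s$-smooth on $E\subset\Omega$, then some cheap $\dot f$ satisfies $|f-\dot f|=O(\epsilon)$ on $E$. The constants depend only on $D$, $s$ and the constant in (2).*

*Proof.* We show by induction on $k=0,\dots,q$ that every $s$-smooth function has a cheap approximant with uniform error $O(N^{-k}+\epsilon)$. For $k=0$, take zero.

Assume the claim for $k$. The monomials $u^\alpha$ of degree $1\le|\alpha|\le s$ are $s$-smooth on $\Omega$, so they have cheap approximants $\pi_\alpha$ with error $O(N^{-k}+\epsilon)$. For each cube $Q$ meeting $E$, choose $y\in Q\cap E$ and expand
$$p_y(v_Q+u/N)=c_{Q,0}+\sum_{1\le|\alpha|\le s}c_{Q,\alpha}u^\alpha .$$
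Here $c_{Q,0}=O(1)$, and $c_{Q,\alpha}=N^{-|\alpha|}\partial^\alpha p_y(v_Q)/\alpha!=O(1/N)$ for $\alpha\ne0$. Define
$$\dot f=\sum_{Q\cap E\ne\emptyset}\Big(c_{Q,0}+\sum_{1\le|\alpha|\le s}c_{Q,\alpha}\,\pi_\alpha\circ T\Big)\mathbf 1_Q .$$
The $O(1)$ functions $\pi_\alpha\circ T$ are cheap and are shared by all cubes. One affine step with $O(N^D)$ coefficients computes all the brackets from them. Hence $\dot f$ is cheap, by (c) and (d).

For $x\in Q\cap E$ we have $x=v_Q+T(x)/N$, and $|f(x)-p_y(x)|=O(\epsilon)$ by (2). Therefore
$$|f(x)-\dot f(x)|\le O(\epsilon)+O(1/N)\,(N^{-k}+\epsilon)=O(N^{-k-1}+\epsilon).$$
This completes the induction, and $N^{-q}\le\epsilon$. □

We now construct a cheap $g:\Omega\to I^D$ with $W_1(P^*,P_g)=O(\epsilon)$, and then pass to a network.

**Step 1: The components.** By Lemma 3 and clipping, there are cheap maps $\dot\gamma_j:\Omega\to I^D$ within $O(\epsilon)$ of $\gamma_j$ on $\widetilde S_j$.

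Each function $\phi$ in (3) is Lipschitz and $s$-smooth, because $2\beta\ge s$. Integrating first in $x_d$ gives
$$\lambda\{|\phi|\le r\}\le2r\qquad(r>0). \tag{8}$$
Take $\dot\phi$ from Lemma 3. Then $\operatorname{clip}(\dot\phi/\epsilon)=\mathbf 1_{\{\phi\ge0\}}$ outside a set $\{|\phi|\le C\epsilon\}$, so this indicator is cheap by (8). By (d), so is each $\mathbf 1_{\widetilde S_j}$.

If the $\widetilde S_j$ are disjoint, as the proof in [UG] tacitly assumes, take $g=\sum_j\dot\gamma_j\mathbf 1_{\widetilde S_j}$. By (4), $W_1(P^*,P_g)=O(\epsilon)$, and Step 2 can be skipped.

**Step 2: Overlapping sets.** Let $U_j$ and $V_j$ be the unions of the grid cubes that meet $\widetilde S_j$, for side lengths $1/N$ and $N^{-q}$ respectively. Thus $\widetilde S_j\subset V_j\subset U_j$. A point outside $\widetilde S_j$ but within distance $r$ of it satisfies $-Cr\le\phi<0$ for one of the defining functions $\phi$. So (8) gives
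$$\lambda(U_j\setminus\widetilde S_j)=O(1/N),\qquad\lambda(V_j\setminus\widetilde S_j)=O(\epsilon). \tag{9}$$

Let $K$ be the number of pairs $(j,Q)$ with $Q\subset U_j$. By (4), $N^D\le K\le MN^D$. Cut $\Omega$ along the first coordinate into $K$ equal slabs, one for each pair. Let $a:\Omega\to\Omega$ map the slab of $(j,Q)$ onto $Q$ by translating and rescaling the coordinates. Let $R_j$ be the union of the slabs with first label $j$.

The maps $a$ and $\mathbf 1_{R_j}$ are cheap. Moreover, $a$ carries $\lambda|_{R_j}$ to $\theta\lambda|_{U_j}$, where $\theta=N^D/K\le1$. In particular, rule (b) applies to $a$.

Given a cheap $g:\Omega\to I^D$, define
$$F_j=\dot\gamma_j\mathbf 1_{\widetilde S_j}+(g\circ T^q)(1-\mathbf 1_{\widetilde S_j}),\qquad g'=\sum_j(F_j\circ a)\mathbf 1_{R_j}.$$
So $g'$ proposes a point of $U_j$, and falls back on $g$ if that point misses $\widetilde S_j$. By Lemma 2, $g'$ is a cheap map into $I^D$.

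Let $\varphi$ be 1-Lipschitz, and subtract a constant so that $P^*\varphi=0$. Then $|\varphi|\le\sqrt D$. The set $U_j\setminus V_j$ is a union of grid cubes of side $N^{-q}$, and $T^q$ maps each of them affinely onto $\Omega$. Splitting $U_j$ into $\widetilde S_j$, $U_j\setminus V_j$ and $V_j\setminus\widetilde S_j$, we get
$$P_{g'}\varphi=\theta\sum_j\int_{U_j}\varphi\circ F_j\,d\lambda=\theta\sum_j\Big(\int_{\widetilde S_j}\varphi\circ\gamma_j\,d\lambda+\lambda(U_j\setminus V_j)\,P_g\varphi+O(\epsilon)\Big).$$
By (4), the integrals on the right add up to zero. Hence (9) yields
$$W_1(P^*,P_{g'})\le\frac CN\,W_1(P^*,P_g)+C\epsilon .$$
Starting from $g=0$, after $q$ rounds we have a cheap $g$ with $W_1(P^*,P_g)=O(\epsilon)$.

**Step 3: The network.** Take a small network equal to $g$ off a set of measure $O(\epsilon)$, and clip its output. The result $\dot g$ maps $I^D$ into itself and satisfies $W_1(P^*,P_{\dot g})=O(N^{-s})$. It lies in $\Xi(C_0N^D,N^{C_0},C_0)$ for some integer $C_0$.

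Choose $N=\lfloor(S_g/C_0)^{1/D}\rfloor$. If $N\ge2$, then $\dot g\in\mathcal G$ by (5), and $N^{-s}=O(S_g^{-s/D})$. Otherwise $S_g<2^DC_0$, and $\dot g=0$ satisfies the lemma once $C$ is enlarged. □

### B.2 Proof of Theorem 1

Put $\nu=L_f\log(B_f+2)$ and $\|P-P'\|_{\mathcal F}=\sup_{f\in\mathcal F}|Pf-P'f|$.

**Lemma 4.** *(Covering Numbers)*
*Let $\mathcal H\subset\Xi(S,B,L)$ be a class of maps from $I^D$ to $\mathbb R$ or to $\mathbb R^D$. For $0<\delta\le1$,*
$$\log\mathcal N(\delta,\mathcal H)\le CSL\log\big((B+2)S/\delta\big). \tag{10}$$
*Moreover, $\log\mathcal N(2^{-k},\mathcal F)\le C\nu S_fk$ for all integers $k\ge1$.*

*Proof.* A hidden unit whose bias and incoming weights all vanish can be deleted. After padding with zeros, we may thus assume that every hidden layer has width $w=S+D$. Put $r=(B+1)(w+1)$. The outputs of layer $\ell$ are bounded by $r^\ell$.

Round every parameter toward zero to a multiple of $\rho$. The largest change $e_\ell$ in an output of layer $\ell$ satisfies $e_\ell\le re_{\ell-1}+\rho r^\ell$, with $e_0=0$. Hence $e_\ell\le\ell\rho r^\ell$. For $\rho=\delta/(2\sqrt D\,Lr^L)$, two networks with the same rounding are within $\delta$ of each other.

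A rounding is specified by its depth and by $S$ pairs of a position and a value. So there are at most
$$L\big(Lw(w+1)(2B/\rho+1)\big)^S$$
roundings. Choosing one member of $\mathcal H$ for each rounding that occurs proves (10).

If $S_f\le2^{kD}$, then $\log S_f\le kD$, and the second claim follows from (10). Suppose instead that $S_f>2^{kD}$. Take $O(2^{kD})$ points forming a $2^{-k}/(4L_1)$-net of $I^D$. Record the values of $f\in\mathcal F$ at these points, rounded down to multiples of $2^{-k-1}$. Functions with the same record are within $2^{-k}$ of each other. The logarithm of the number of records is at most $Ck2^{kD}\le CkS_f$. □

**Lemma 5.** *(Deviation of an Empirical Measure)*
*Let $\mu_n$ be the empirical measure of $n$ independent points from any law $\mu$ on $I^D$. For $t>0$, with probability at least $1-2e^{-t}$,*
$$\|\mu_n-\mu\|_{\mathcal F}\le C\sqrt{(\nu S_f+t)/n}.$$

*Proof.* Hoeffding's inequality (Hoeffding, 1963) states that, for a fixed bounded measurable $\psi$ and $u>0$,
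$$\Pr\Big(|(\mu_n-\mu)\psi|>\|\psi\|_\infty\sqrt{2u/n}\Big)\le2e^{-u}.$$
For $f\in\mathcal F$, let $f_0=0$, and let $f_k$ be a nearest point to $f$ in a fixed minimal $2^{-k}$-net. Then $f=\sum_{k\ge1}(f_k-f_{k-1})$ uniformly, and $\|f_k-f_{k-1}\|_\infty\le C2^{-k}$. By Lemma 4, the $k$-th difference ranges over at most $e^{H_k}$ functions, where $H_k=C\nu S_fk$.

Apply Hoeffding's inequality to each of these functions with $u=H_k+k+t$. The total failure probability is at most $2\sum_{k\ge1}e^{-k-t}\le2e^{-t}$. Outside the failure event, every $f\in\mathcal F$ satisfies
$$|(\mu_n-\mu)f|\le C\sum_{k\ge1}2^{-k}\sqrt{\frac{H_k+k+t}{n}}\le C\sqrt{\frac{\nu S_f+t}{n}}.\qquad\square$$

We now prove the theorem. Put $\delta=S_g^{-(\beta+1)/D}$. Let $\dot g$ be given by Lemma 1, so that $d_{\mathcal F}(P^*,P_{\dot g})\le C\delta$. Let $\mathcal G_0$ be a minimal $\delta$-net of $\mathcal G$. By (10) and (5),
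$$\log|\mathcal G_0|\le CS_gL_g\log B_g .$$

Apply Lemma 5 to $P^*$. Apply it also to $P_g$ for each $g\in\mathcal G_0$, with $m$ points and with $t+\log|\mathcal G_0|$ in place of $t$. Replacing any $g\in\mathcal G$ by a nearest point of $\mathcal G_0$ changes each $f\circ g$ by at most $L_1\delta$. So, with probability at least $1-4e^{-t}$, both of the following hold:
$$\Delta:=\|P_n-P^*\|_{\mathcal F}\le C\sqrt{\frac{\nu S_f+t}{n}},$$
$$\Delta':=\sup_{g\in\mathcal G}\|P_{g,m}-P_g\|_{\mathcal F}\le C\sqrt{\frac{\nu S_f+t+S_gL_g\log B_g}{m}}+2L_1\delta .$$

For every $g\in\mathcal G$, the quantities $d_{\mathcal F}(P^*,P_g)$ and $d_{\mathcal F}(P_n,P_{g,m})$ differ by at most $\Delta+\Delta'$. By (1), $\hat g$ minimizes the second of them. Hence
$$d_{\mathcal F}(P^*,P_{\hat g})\le d_{\mathcal F}(P^*,P_{\dot g})+2\Delta+2\Delta' .$$
Inserting the three bounds gives (6). □
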